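# Random Starts & the Price of Over-estimated Rank in Best Pair Principal Component Pursuit

Claude

*Autonomous unpublished manuscript*

## Abstract

The best pair formulation of principal component pursuit asks the user for a target rank $r$ and a target sparsity $\alpha$. We ask what its proximal gradient scheme returns when these targets are too large. From a zero or spectral start, the relative error of the limit can be at least $\alpha$, even on clean rank-one data. We show that from a large random start the scheme reaches relative error $O(\exp(-c/\sqrt{\alpha\mu r^{3/2}}))$, for every $\mu$-incoherent matrix of rank at most $r$ and every $\alpha$-sparse corruption. If the rank is exact, it converges linearly to the truth once $\alpha\lesssim 1/(\mu r^{3/2}\log^2 2\kappa)$, where $\kappa$ is the condition number. For bounded $r$, both results are sharp. In the simplest case we also find the constant in the exponent, through an arithmetic–geometric mean.

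## 1 Introduction

Suppose that $A\in\mathbb R^{m\times n}$ is the sum of a low-rank matrix $L^\star$ and a sparse matrix $S^\star$. *Principal component pursuit* (PCP) seeks the two summands, classically through the convex problem
$$\min_{L,S}\ \|L\|_*+w\|S\|_{\ell_1}\quad\text{subject to}\quad L+S=A \tag{1}$$
(Candès et al., 2011; Chandrasekaran et al., 2011). Let $L^\star$ have rank $r$, incoherence $\mu$ and condition number $\kappa$, and let at most a fraction $\alpha$ of each row and column be corrupted. Then (1) succeeds for $\alpha\lesssim1/(\mu r)$ (Hsu et al., 2011). So does AltProj (Netrapalli et al., 2014), which raises the rank in stages and follows a prescribed schedule of thresholds.

Many other methods keep the rank fixed. Examples are GoDec (Zhou and Tao, 2011), gradient descent (Yi et al., 2016), accelerated alternating projections (Cai et al., 2019) and scaled gradient descent (Tong et al., 2021). The recovery guarantees of the last three need the exact rank and a spectral start, and they depend polynomially on $\kappa$. The best of them is $\alpha\lesssim1/(\mu r^{3/2}\kappa)$ (Tong et al., 2021).

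Over-estimated rank has been analysed for subgradient methods with Gaussian measurements (Ding et al., 2021; Ma and Fattahi, 2023). For PCP with an over-estimated rank, Gong et al. (2026) show that the true factorization is a strict saddle of the $\ell_1$ loss, and leave convergence open.

Building on Dutta et al. (2018), Dutta, Hanzely, Liang and Richtárik (2019) cast PCP as the *best pair* problem
$$\min_{X\in\mathcal X,\,Y\in\mathcal Y}\tfrac12\|X-Y\|_F^2, \tag{2}$$
where
$$\mathcal X=\{(S,L):S+L=A\},\qquad \mathcal Y=\{(S,L):S\text{ is }\alpha\text{-sparse},\ \operatorname{rank}L\le r\}.$$
They solve it by an inertial proximal gradient scheme, for which they study convergence to a critical point and the local linear rate. Their experiments indicate that the starting point matters little, and that over-estimating $r$ and $\alpha$ costs only some speed.

### 1.1 Formulation and Contributions

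When $r>\operatorname{rank}L^\star$, the point $Y^\star=(S^\star,L^\star)$ is not isolated in $\mathcal X\cap\mathcal Y$, because any part of one outlier can be moved from $S$ to $L$. Solving (2) to optimality therefore does not imply recovery, and the outcome is decided by the dynamics. This leads to our question:

> **If the targets $r$ and $\alpha$ are only upper bounds, how close to $L^\star$ does the scheme get?**

Our contributions are the following.

- **Recovery from a random start.** The scheme reaches an error that is exponentially small in $(\alpha\mu r^{3/2})^{-1/2}$. Nothing is assumed about $\kappa$ or the sizes of the outliers. The result covers both the exact sparse projection and the approximate one used in practice.

- **Logarithmic dependence on the condition number.** With the exact rank, recovery is exact for $\alpha\lesssim1/(\mu r^{3/2}\log^22\kappa)$. This does not reach the tolerance of (1) or AltProj. To our knowledge, however, it is the first guarantee in this model without a power of $\kappa$ for a fixed-rank method with no stages or threshold schedule.

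- **Matching lower bounds.** For bounded $r$, neither the exponent $(\alpha\mu)^{-1/2}$ nor the factor $\log^2\kappa$ can be improved. On the simplest instance we compute the exponent asymptotically.

### 1.2 Notations

We write $\|\cdot\|$ for the spectral or Euclidean norm, $\|\cdot\|_*$ for the nuclear norm and $\|\cdot\|_\infty$ for the largest modulus of an entry. The operator $\mathbf H_r$ truncates an SVD to its $r$ leading terms. For an orthogonal projector $P$ we put $P^\perp=I-P$.

Let $\alpha\in\,]0,1[$ be such that $\alpha m$ and $\alpha n$ are integers. A matrix $F$ is *$\alpha$-sparse* if it has at most $\alpha n$ non-zeros per row and $\alpha m$ per column. The Schur test then gives
$$\|F\|\le\alpha\sqrt{mn}\,\|F\|_\infty. \tag{3}$$
The symbol $\mathcal P_\alpha$ stands for either of two operators. The first is the Frobenius projection onto the $\alpha$-sparse matrices. The second is the approximate projection $\mathcal T_\alpha$, which keeps an entry if its modulus is among the $\alpha n$ largest of its row and the $\alpha m$ largest of its column. Ties are broken arbitrarily.

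A matrix of rank at most $r$, with compact SVD $U\Sigma V^\top$, is *$\mu$-incoherent* if the rows of $U$ have norm at most $\nu_1=\sqrt{\mu r/m}$ and those of $V$ have norm at most $\nu_2=\sqrt{\mu r/n}$. Here $r$ is the target rank, and we put $\nu=\nu_1\nu_2$. Positive constants $c,C$ depend only on the step size $\gamma$ and may change from line to line.

## 2 The best pair scheme with a random start

The scheme of Dutta et al. (2019) reads
$$Y_{k+1}=\mathrm{proj}_{\mathcal Y}\big(Z_{a,k}-\gamma(Z_{b,k}-\mathrm{proj}_{\mathcal X}Z_{b,k})\big),$$
where $Y_k=(S_k,L_k)$, $Z_{a,k}=Y_k+a_k(Y_k-Y_{k-1})$, $Z_{b,k}=Y_k+b_k(Y_k-Y_{k-1})$ and $Y_{-1}=Y_0$. We take
$$\gamma\in\,]0,2[,\qquad \eta=\gamma/2,\qquad\lambda=1-\eta,\qquad b_k\in[0,1],\qquad a_k=\eta b_k.$$
Write $Z_{b,k}=(\bar S_k,\bar L_k)$. Both components of $Z_{b,k}-\mathrm{proj}_{\mathcal X}Z_{b,k}$ equal $\frac12(\bar S_k+\bar L_k-A)$, so the scheme becomes
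$$L_{k+1}=\mathbf H_r\big(\lambda L_k+\eta(A-\bar S_k)\big),\qquad S_{k+1}=\mathcal P_\alpha\big(\lambda S_k+\eta(A-\bar L_k)\big). \tag{4}$$

> **Algorithm 1: The best pair scheme with a random start**
>
> **Initial:** Set $S_0=\mathcal P_\alpha(A)$ and $\sigma=2\|A-S_0\|$. Draw $G\in\mathbb R^{m\times r}$ and $H\in\mathbb R^{n\times r}$ with independent entries, uniform on $[-\sqrt3,\sqrt3]$. Set $L_0=\frac{3\sigma}{2\sqrt{mn}}GH^\top$.
>
> **Repeat** (4).

**Remark 2.1.**
- The choice $b_k\equiv0$ gives the proximal gradient method. If also $\gamma=1$, we obtain the alternating projections of Dutta et al. (2018).
- We do not treat $a_k\ne\gamma b_k/2$. In particular, the choice $\gamma=1.1$, $a_k=b_k=\frac12$ favoured by Dutta et al. (2019) is not covered.

### 2.1 Global recovery

The main theorem is deterministic. We assume that

- **(A.1)** $A=L^\star+S^\star$, where $S^\star$ is $\alpha$-sparse and $L^\star=U^\star\Sigma^\star V^{\star\top}$ is $\mu$-incoherent of rank at most $r$.
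- **(A.2)** $S_0=\mathcal P_\alpha(A)$, and $L_0=U_0\Sigma_0V_0^\top$ is $\mu$-incoherent of rank $r$. Its non-zero singular values lie in $[\sigma,2\sigma]$ for some $\sigma\ge\|L^\star\|$, and $\|U_0^\top U^\star\|,\|V_0^\top V^\star\|\le\lambda/(4\sqrt r)$.

**Theorem 2.2 (Global recovery).** *There are $c,C>0$ with the following property. Assume (A.1)–(A.2), and let $K\ge1$ be an integer such that*
$$\alpha\mu r^{3/2}K^2\le c. \tag{5}$$

(i) *For all $k\le K$, the iterates (4) satisfy*
$$\|L_k-L^\star\|\le C\lambda^k\sigma,\qquad\|L_k-L^\star\|_\infty\le C\nu\lambda^k\sigma,\qquad\|S_k-S^\star\|_\infty\le CK\nu\lambda^k\sigma.$$

(ii) *If moreover $\sigma_r(L^\star)\ge C\lambda^K\sigma$, these bounds hold for every $k$, with $\lambda$ replaced by $\rho=\lambda(1+\frac{\eta}{2K})<1$.*

**Corollary 2.3 (Random start).** *Assume (A.1) with $L^\star\neq0$ and $\mu\ge4$. Suppose that $\min(m,n)\ge Cr^2$ and $\alpha\mu r^{3/2}\le c$, and let $K$ be the largest integer satisfying (5). With probability at least $1-Ce^{-c\min(m,n)/r}$, Algorithm 1 satisfies:*

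(i) $\|L_K-L^\star\|\le C\exp\big(-c/\sqrt{\alpha\mu r^{3/2}}\big)\,\|L^\star\|$.

(ii) *If $\operatorname{rank}L^\star=r$ and $\alpha\le c/(\mu r^{3/2}\log^22\kappa)$, where $\kappa=\|L^\star\|/\sigma_r(L^\star)$, then $Y_k\to Y^\star$ linearly.*

The mechanism is as follows. The random start fills all $r$ directions with incoherent components of size about $\lambda^k\sigma$, and a new direction can enter $L_k$ only by displacing one of them. The start thus acts as a decreasing threshold on singular values. The components of $L^\star$ cross this threshold one scale at a time, while the sparse errors stay below it for $K$ steps. The proof is given in the supplementary material.

### 2.2 Local stability

Theorem 2.2(i) gives $\|Y_K-Y^\star\|_F\le C\sqrt{\mu r}\,\lambda^K\sigma$, since $L_K-L^\star$ has rank at most $2r$ and $S_K-S^\star$ is $2\alpha$-sparse. The next result gives conditions under which this accuracy is never lost, so that no stopping rule is needed.

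**Theorem 2.4 (Local stability).** *Assume (A.1), $b_k\equiv0$ and $\alpha\mu r(r+1)\le\frac14$. Suppose that $\|Y_K-Y^\star\|_F\le\varepsilon$, and that the non-zero singular values of $L^\star$ and the non-zero entries of $S^\star$ all have modulus at least $3\varepsilon/\sqrt{\eta\lambda}$. Then for all $k\ge K$,*
$$\|Y_{k+1}-Y^\star\|_F^2\le\|Y_k-Y^\star\|_F^2-\eta\lambda\|A-L_k-S_k\|_F^2.$$
*In particular, $\|Y_k-Y^\star\|_F\le\varepsilon$ for all $k\ge K$, and $A-L_k-S_k\to0$.*

The residual therefore vanishes. As we show next, the error need not.

## 3 Exactly solvable instances

In this section $b_k\equiv0$. Call a unit vector *generic* if its entries have distinct non-zero moduli. For generic $u\in\mathbb R^m$ and $v\in\mathbb R^n$, let $I$ and $J$ index their $\alpha m$ and $\alpha n$ entries of largest modulus. Let $u_I,v_J$ be obtained by setting the other entries to zero. Note that $\|u_I\|,\|v_J\|\ge\sqrt\alpha$.

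**Zero and spectral starts.** Take $A=L^\star=uv^\top$ with $u,v$ generic, $r=2$ and $\mathcal P_\alpha=\mathcal T_\alpha$. Then $S_0=\mathcal T_\alpha(A)=u_Iv_J^\top$, and $A-S_0$ has rank at most two. Start from $L_0=0$, or from the spectral estimate $L_0=\mathbf H_2(A-S_0)=A-S_0$.

We have $\mathcal T_\alpha(S_0+t(A-S_0))=S_0$ for $t\in[0,1]$. By induction, $S_k=S_0$ and $L_k=\lambda^kL_0+(1-\lambda^k)(A-S_0)$. The limit has error $\|S_0\|\ge\alpha\|L^\star\|$. For bounded $\mu$, Algorithm 1 reaches error $O(e^{-c/\sqrt\alpha})$ on the same data.

**The exact error floor.** The simplest over-estimated instance is $A=0$ with $r=1$. Let $\operatorname{AGM}$ denote the arithmetic–geometric mean.

**Theorem 3.1 (Error floor).** *Let $A=0$, $r=1$, $\mathcal P_\alpha=\mathcal T_\alpha$, $S_0=0$ and $L_0=uv^\top$ with $u,v$ generic. Put $x=\|u_I\|$ and $y=\|v_J\|$. Then $(S_k,L_k)\to(-L_\infty,L_\infty)$, where $L_\infty$ is a multiple of $u_Iv_J^\top$, and:*

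(i) $\|L_\infty\|\ge\exp(-C/\sqrt\alpha)$.

(ii) *If $x,y\to0$ with $x/y$ and $y/x$ bounded, then*
$$\log\frac1{\|L_\infty\|}=(1+o(1))\,\frac{\lambda\log(1/\lambda)}{\eta}\cdot\frac{\pi}{2\operatorname{AGM}(x,y)}.$$

**Sharpness at every rank.** The same obstruction occurs with a non-zero signal, the exact sparsity level and either projection.

**Theorem 3.2 (Sharpness).** *Let $r\ge2$, $\mu\ge5$ and $\alpha=1/(4N+1)$, with $N$ an integer and $\alpha\mu r\le c$. There are two instances satisfying (A.1)–(A.2), with $\sigma=1$ and $\|L^\star\|\ge\frac12$, on which*
$$\inf_k\|L_k-L^\star\|\ge\exp\big(-C/\sqrt{\alpha\mu r}\big)$$
*for both choices of $\mathcal P_\alpha$. In the first, $L^\star$ has rank $r-1$ and equal non-zero singular values, and $A-L_k-S_k\to0$. In the second, $L^\star$ has rank $r$ and $\kappa\le\exp(C/\sqrt{\alpha\mu r})$.*

Thus the order of condition (5) is optimal, except possibly for replacing $r^{3/2}$ by $r$. We leave this gap open.

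# Supplementary Material

Section A proves global recovery, Section B local stability, and Section C the results of Section 3. Section D compares the guarantees.

## A Proof of the global recovery

The outer induction, which passes entrywise bounds between the two components through (3), follows Netrapalli et al. (2014). The main new steps are Lemmas A.3 and A.4, which need no gap between singular values. We assume (A.1)–(A.2) and begin with the sparse update.

**Lemma A.1.** *If $|Z_{ij}|\le g$ outside the support of an $\alpha$-sparse matrix $S^\star$, then $\mathcal P_\alpha(Z)$ keeps every entry with $|Z_{ij}|>\sqrt2g$.*

*Proof.* Such an entry lies in $\operatorname{supp}S^\star$, and so does every entry at least as large. Hence $\mathcal T_\alpha$ keeps it.

Suppose the exact projection does not. If row $i$ has $\alpha n$ kept entries, one of them lies outside $\operatorname{supp}S^\star$, and we discard it. Do the same in column $j$, and then keep $(i,j)$. The result is $\alpha$-sparse, and it is strictly closer to $Z$ because $Z_{ij}^2>2g^2$. This is a contradiction. ∎

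**Lemma A.2.** *Let $g_0\ge\|L^\star\|_\infty$ and $g_{j+1}\ge\lambda g_j+\eta\|\bar L_j-L^\star\|_\infty$ for $j<k$. Then $\|S_j-S^\star\|_\infty\le4g_j/\eta$ for $j\le k$.*

*Proof.* We show by induction that $S_j=\Theta_j\circ S^\star+G_j$, with the entrywise product, where $\Theta_j$ has entries in $[0,1]$ and
$$\|G_j\|_\infty\le g_j,\qquad\|(1-\Theta_j)\circ S^\star\|_\infty\le3g_j/\eta.$$
We have $S_j=\mathcal P_\alpha(\Theta\circ S^\star+G)$. Here $\Theta=1$ and $G=L^\star$ if $j=0$. Otherwise $\Theta=\lambda\Theta_{j-1}+\eta$ and $G=\lambda G_{j-1}+\eta(L^\star-\bar L_{j-1})$, so that $1-\Theta=\lambda(1-\Theta_{j-1})$. In both cases $(\Theta,G)$ satisfies the two bounds, and $\Theta\ge\eta$.

Define $(\Theta_j,G_j)$ to be $(\Theta,G)$ on the kept entries and zero elsewhere. At a discarded entry, Lemma A.1 gives $\eta|S^\star|\le(1+\sqrt2)g_j$, so the second bound persists. ∎

We turn to the low-rank update. Put $\tau_j=\rho^j\sigma$. Note that $\lambda<\rho\le\lambda+\eta/2$, and that $\tau_j\le2\lambda^j\sigma$ for $j\le K$. Define
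$$X_j=L_j-L^\star,\qquad F_j=\eta(S^\star-\bar S_j),\qquad W_j=\lambda L_j+\eta L^\star+F_j,\qquad N_j=W_j-L_{j+1}.$$
Then $L_{j+1}=\mathbf H_r(W_j)=U_{j+1}\Sigma_{j+1}V_{j+1}^\top$, where $U_{j+1},V_{j+1}$ hold the $r$ leading singular vectors of $W_j$. Let $s_j=\sigma_r(L_j)$. Let $P_j,Q_j,P_\star,Q_\star$ be the projectors onto the ranges of $U_j,V_j,U^\star,V^\star$. Thus
$$L_{j+1}=P_{j+1}W_j=W_jQ_{j+1},\qquad N_j=P_{j+1}^\perp N_jQ_{j+1}^\perp.$$
The matrix $F_j$ is $3\alpha$-sparse, so $\|F_j\|\le f_j:=3\alpha\sqrt{mn}\|F_j\|_\infty$. The next three lemmas assume
$$\sum_{j<l}\lambda^{l-1-j}f_j\le\delta\tau_l\quad\text{for all }l\le k,\qquad\text{where }\delta=\frac{\lambda}{24\sqrt r}. \tag{H}$$
All the hypotheses are invariant under transposition.

**Lemma A.3.** *Under (H), $s_l\ge\tau_l/8$ for all $l\le\min(k,K)$.*

*Proof.* Let $\tilde U$ be the orthonormal polar factor of $P_\star^\perp U_0$, and let $\Gamma=U_0^\top P_\star U_0$. By (A.2),
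$$\|\tilde U-U_0\|_F^2=2\operatorname{tr}\big(I-(I-\Gamma)^{1/2}\big)\le2\operatorname{tr}\Gamma\le\lambda^2/8.$$
Define $\tilde V$ in the same way. Pad all matrices with zeros to make them square. Then multiply them on the left by an orthogonal matrix that sends $[U^\star,\tilde U]$ to $[V^\star,\tilde V]$. This is harmless, since below we use $F_j$ only through $\|F_j\|\le f_j$. Now $L^\star$ is symmetric positive semi-definite and $\|U_0-V_0\|_F^2\le\lambda^2/2$.

We measure the asymmetry of $L_j$ by
$$\psi_j=\|L_j\|_*-\operatorname{tr}L_j=\tfrac12\|(U_j-V_j)\Sigma_j^{1/2}\|_F^2,\qquad d_j=\|(L^\star)^{1/2}(U_j-V_j)\|_F^2,$$
and use the potential
$$\Lambda_j=s_j-\tfrac1{2\lambda}\big(\psi_j+\tfrac\eta2d_j\big).$$
Since $\psi_0,d_0\le\sigma\lambda^2/2$, we have $\Lambda_0\ge\sigma/2$.

For any vectors $p,q$ we have $p^\top L^\star q\ge-\frac14(p-q)^\top L^\star(p-q)$. Therefore
$$s_{j+1}\ge\min_{\|z\|=1}z^\top U_j^\top W_jV_jz\ge\lambda s_j-\tfrac\eta4d_j-f_j=\lambda\Lambda_j+\tfrac12\psi_j-f_j. \tag{6}$$

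Next, drop the index $j+1$ from $U,V,P,Q$. Put $w=\|U-V\|_F$ and $O=UV^\top+P^\perp Q^\perp$. Then $\|O\|\le1$, $OV=U$ and $P^\perp(O-I)Q^\perp=0$. Hence $\langle N_j,O-I\rangle=0$ and $\langle W_j,O-I\rangle=\psi_{j+1}$. We bound the three terms of $W_j$ separately.

- Since $\|O\|\le1$, we have $\langle L_j,O-I\rangle\le\psi_j$.
- Since $2I-O-O^\top\succeq(O-I)(O-I)^\top\succeq(U-V)(U-V)^\top$, we have $\langle L^\star,O-I\rangle\le-\frac12d_{j+1}$.
- Since $O-I=(U-V)V^\top-U(U-V)^\top Q^\perp$ has nuclear norm at most $2\sqrt r\,w$, we have $\langle F_j,O-I\rangle\le2\sqrt rf_jw$.

Together these give
$$\psi_{j+1}+\tfrac\eta2d_{j+1}\le\lambda\psi_j+2\sqrt rf_jw. \tag{7}$$

Suppose that $\lambda\Lambda_j>3\sqrt rf_j$. If $w\ge2$, then (6) yields
$$\psi_{j+1}\ge\tfrac12s_{j+1}w^2\ge\psi_j+(\lambda\Lambda_j-f_j)w>\psi_j+2\sqrt rf_jw,$$
which contradicts (7). So $w<2$, and (6)–(7) give
$$\Lambda_{j+1}\ge\lambda\Lambda_j-3\sqrt rf_j/\lambda.$$

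By induction on $l\le\min(k,K)$ we obtain
$$\Lambda_l\ge\frac{\lambda^l\sigma}2-\frac{3\sqrt r}\lambda\sum_{j<l}\lambda^{l-1-j}f_j\ge\frac{\tau_l}4-\frac{\tau_l}8=\frac{\tau_l}8.$$
The supposition holds at each step, because (H) gives $3\sqrt rf_j\le\lambda\tau_{j+1}/8<\lambda\tau_j/8$ for $j<k$. Finally, $s_l\ge\Lambda_l$. ∎

**Lemma A.4.** *Under (H), $\|X_k\|\le C_1\tau_k$, where $C_1$ depends only on $\gamma$.*

*Proof.* Let $\|B\|\le1$. Since $L_{j+1}=P_{j+1}W_j$, induction gives
$$\|L_lB\|\le\|W_{l-1}B\|\le\lambda^l\|L_0B\|+\|L^\star B\|+\delta\tau_l\qquad(1\le l\le k). \tag{8}$$
Take $B=Q_\star^\perp$. We obtain $\|L_kQ_\star^\perp\|\le3\tau_k$ and, for $j<k$,
$$\|N_j\|=\sigma_{r+1}(W_j)\le\|W_jQ_\star^\perp\|\le3\tau_{j+1}.$$
By transposition, $\|P_\star^\perp L_k\|\le3\tau_k$. It remains to bound $U^{\star\top}X_kV^\star$.

For an integer $p\ge0$, let $U^\star_p,V^\star_p$ collect the singular vectors of $L^\star$ whose singular values lie in $]\tau_{p+1},\tau_p]$. Let $V^\star_{\ge q}=[V^\star_q,V^\star_{q+1},\dots]$. By (A.2), $\|L_0V^\star\|\le\sigma/(2\sqrt r)$. Together with (8), this gives
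$$\|X_lV^\star_{\ge q}\|\le2\tau_q+\tau_l/\sqrt r\qquad(0\le l\le k). \tag{9}$$
Moreover, $X_{j+1}=\lambda X_j+F_j-N_j$, so
$$X_i=\lambda^{i-l}X_l+\sum_{j=l}^{i-1}\lambda^{i-1-j}(F_j-N_j)\qquad(l\le i\le k). \tag{10}$$

Using (9) and (10) with $l=q=p$, we find $\|X_iV_p^\star\|\le4(1+i-p)\tau_i$ for $p\le i\le k$. Since $P_i^\perp X_i=-P_i^\perp L^\star$, it follows that
$$\|P_i^\perp U_p^\star\|\le4(1+i-p)\tau_i/\tau_{p+1}\le C\rho^{(i-p)/2}.$$
As $N_j=P_{j+1}^\perp N_j$, we conclude that
$$\|U_p^{\star\top}N_j\|\le C\rho^{(j-p)/2}\tau_{j+1}\qquad(p\le j<k). \tag{11}$$

We claim that for all $q\ge p$,
$$\|U_p^{\star\top}X_kV^\star_{\ge q}\|\le C\big(\rho^{(q-p)/4}+r^{-1/2}\big)\tau_k. \tag{12}$$
Let $l=\lfloor(p+q)/2\rfloor$. If $k\le l$, then (12) follows from (9) at time $k$. If $k>l$, use (10) with $i=k$. Bound its first term by (9), the terms $F_j$ by (H), and the terms $N_j$ by (11). The left side of (12) is then at most
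$$\Big(2\rho^{q-l}+r^{-1/2}+\delta+C\sum_{j\ge l}\rho^{(j-p)/2}\Big)\tau_k,$$
which proves the claim.

View $U^{\star\top}X_kV^\star$ as a block matrix indexed by $(p,q)$. Let $D\ge0$ be the least integer with $\rho^{D/4}\le r^{-1/2}$. For $0\le d<D$, the block diagonal $q=p+d$ has norm at most $C\rho^{d/4}\tau_k$, and these bounds sum to at most $C\tau_k$.

The blocks with $q\ge p+D$ form at most $r$ non-empty block rows, each of norm at most $C\tau_k/\sqrt r$. Together they have norm at most $C\tau_k$. The blocks with $q<p$ are handled by transposition. ∎

**Lemma A.5.** *Assume (H) and $s_l\ge\tau_l/8$ for all $l\le k$. Then $\|X_k\|_\infty\le C_2\nu\tau_k$, where $C_2=C_1+357$.*

*Proof.* Let $\vartheta$ be the least number such that, for all $l\le k$, the rows of $U_l$ and $V_l$ have norm at most $\vartheta\nu_1$ and $\vartheta\nu_2$, respectively. Fix a coordinate vector $e_i$ and put $y=P_\star^\perp e_i$. Then $\|y^\top L_0\|\le4\nu_1\sigma$ and
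$$y^\top L_{j+1}=(\lambda y^\top L_j+y^\top F_j)Q_{j+1}.$$
Since $n\nu_2=\sqrt{mn}\,\nu_1$, for $j<k$ we have
$$\|y^\top F_jV_{j+1}\|\le3\alpha n\|F_j\|_\infty\vartheta\nu_2+\nu_1\|F_j\|\le(1+\vartheta)\nu_1f_j.$$
Hence $\|y^\top L_l\|\le(4+\delta(1+\vartheta))\nu_1\tau_l$ for $l\le k$.

Also $\|e_i^\top U_l\|\le\nu_1+\|y^\top L_l\|/s_l$. Together with the transposed bounds, this gives $\vartheta\le33+(1+\vartheta)/3$, that is, $\vartheta\le50$. So the rows of $P_\star^\perp L_k$ have norm at most $7\nu_1\tau_k$, and the columns of $L_kQ_\star^\perp$ have norm at most $7\nu_2\tau_k$. Finally,
$$X_k=P_\star X_kQ_\star+(P_\star^\perp L_k)Q_k+P_\star(L_kQ_\star^\perp).$$
The entries of the three terms are bounded by $C_1\nu\tau_k$, $350\nu\tau_k$ and $7\nu\tau_k$. ∎

*Proof of Theorem 2.2.* We prove $\|X_k\|_\infty\le C_2\nu\tau_k$ by strong induction, for $k\le K$ in case (i) and for all $k$ in case (ii).

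Assume the bound for all $j<k$. Then $\|\bar L_j-L^\star\|_\infty\le3C_2\nu\tau_j/\lambda$ for $j<k$. Since $\rho-\lambda=\lambda\eta/(2K)$ and $\|L^\star\|_\infty\le\nu\sigma$, Lemma A.2 applies with $g_j=6C_2K\nu\tau_j/\lambda^2$. For $j\le k$ it gives
$$\|S_j-S^\star\|_\infty\le CK\nu\tau_j,\qquad\text{and hence}\qquad f_j\le CK\alpha\mu r\,\tau_j.$$
Therefore, for $l\le k$,
$$\sum_{j<l}\lambda^{l-1-j}f_j\le\frac{CK\alpha\mu r}{\rho-\lambda}\tau_l\le CK^2\alpha\mu r\,\tau_l.$$
So (H) holds if the constant in (5) is small enough.

Lemma A.4 now gives $\|X_l\|\le C_1\tau_l$ for $l\le k$, and Lemma A.3 gives $s_l\ge\tau_l/8$ for $l\le\min(k,K)$. In case (ii), choose the constant so that $\sigma_r(L^\star)\ge(C_1+1)\tau_K$. Weyl's inequality then gives $s_l\ge\tau_l$ for $K<l\le k$.

Lemma A.5 closes the induction. All three bounds have been obtained with $\tau_k$ in place of $\lambda^k\sigma$, and $\tau_k\le2\lambda^k\sigma$ for $k\le K$. ∎

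*Proof of Corollary 2.3.* Lemma A.1 gives $\|S_0-S^\star\|_\infty\le3\nu\|L^\star\|$. By (3),
$$\|S_0-S^\star\|\le6\alpha\mu r\|L^\star\|\le\tfrac12\|L^\star\|.$$
Hence $\|L^\star\|\le\sigma\le3\|L^\star\|$.

The rows of $G$ are independent, centred, isotropic and sub-Gaussian. Its singular values therefore lie within $C(\sqrt r+t)$ of $\sqrt m$ with probability at least $1-2e^{-t^2}$ (Vershynin, 2018, Theorem 4.6.1). Hoeffding's inequality and a union bound over two $\frac14$-nets of unit spheres give
$$\mathbb P(\|G^\top U^\star\|>t)\le2\cdot81^re^{-t^2/24}.$$
So, with the stated probability, the singular values of $G/\sqrt m$ lie in $[0.9,1.1]$, we have $\|G^\top U^\star\|\le0.9\lambda\sqrt m/(4\sqrt r)$, and the analogous bounds hold for $H$.

The non-zero singular values of $L_0$ then lie in $[\sigma,2\sigma]$. Moreover, $U_0$ equals $G(G^\top G)^{-1/2}$ up to an orthogonal factor. Its rows therefore have norm at most $\sqrt{4r/m}$, and $\|U_0^\top U^\star\|\le\lambda/(4\sqrt r)$. The same argument applies to $V_0$, so (A.2) holds.

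Theorem 2.2(i) now gives (i). The condition in (ii) ensures $K\ge C\log2\kappa$, so Theorem 2.2(ii) applies. ∎

## B Proof of local stability

The next lemma uses the determinant identity behind volume sampling (Deshpande et al., 2006).

**Lemma B.1.** *Assume (A.1) and $\alpha\mu r(r+1)\le\frac14$. If $P$ is an orthogonal projector of rank $r$ and $E$ is $2\alpha$-sparse, then $\|P^\perp L^\star\|_F^2\le2\|P^\perp(L^\star+E)\|_F^2$.*

*Proof.* Write $P=UU^\top$. By the Cauchy–Binet formula, for every $z\in\mathbb R^m$,
$$\|P^\perp z\|^2=\det\big([U,z]^\top[U,z]\big)=\sum_{|T|=r+1}\langle w_T,z\rangle^2,$$
where $w_T$ depends only on $U$ and is supported on the set $T$ of rows.

The vector $w_T^\top E$ has at most $2(r+1)\alpha n$ non-zeros. By incoherence, these coordinates carry at most a fraction $2(r+1)\alpha\mu r\le\frac12$ of $\|w_T^\top L^\star\|^2$. Hence $\|w_T^\top(L^\star+E)\|^2\ge\frac12\|w_T^\top L^\star\|^2$. Summing over $T$ concludes the proof. ∎

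*Proof of Theorem 2.4.* Suppose inductively that $\|Y_k-Y^\star\|_F\le\varepsilon$. Put $R=A-L_k-S_k$, $W=L_k+\eta R$ and $Z=S_k+\eta R$. Then $L_{k+1}=\mathbf H_r(W)$ and $S_{k+1}=\mathcal P_\alpha(Z)$. Expanding the squares gives
$$\|W-L^\star\|_F^2+\|Z-S^\star\|_F^2=\|Y_k-Y^\star\|_F^2-2\eta\lambda\|R\|_F^2. \tag{13}$$
In particular, $\|Z-S^\star\|_\infty\le\varepsilon$. By Lemma A.1, all entries on $\operatorname{supp}S^\star$ are kept, so $\|S_{k+1}-S^\star\|_F\le\|Z-S^\star\|_F$.

Let $N=W-L_{k+1}$, and let $P,Q$ project onto the $r$ leading left and right singular vectors of $W$. Since $N=P^\perp WQ^\perp$,
$$\|L_{k+1}-L^\star\|_F^2=\|W-L^\star\|_F^2-\|N\|_F^2+2\langle N,L^\star\rangle\le\|W-L^\star\|_F^2+\|P^\perp L^\star Q^\perp\|_F^2. \tag{14}$$

We have $\|N\|_F\le\eta\|R\|_F$, because $\operatorname{rank}L_k\le r$. Also $P^\perp(L^\star+S^\star-S_k)=N+\lambda P^\perp R$. Lemma B.1 therefore gives $\|P^\perp L^\star\|_F^2\le2\|R\|_F^2$.

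Moreover, $\|L^\star Q^\perp\|\le\|L_{k+1}-L^\star\|\le2\|W-L^\star\|\le2\varepsilon$, so $\|V^{\star\top}Q^\perp\|\le\frac23\sqrt{\eta\lambda}$. The last term of (14) is thus at most $\eta\lambda\|R\|_F^2$. Combining this with (13) proves the claim. ∎

## C Proof of the error floor

Both theorems of Section 3 reduce to a recursion on $2\times2$ matrices. Let $E=\operatorname{diag}(1,0)$ and $x,y\in\,]0,1[$, and consider
$$M_{k+1}=\mathbf H_1(\lambda M_k+\eta t_kE),\qquad t_{k+1}=\lambda t_k+\eta(M_k)_{11}, \tag{15}$$
with $t_0=0$ and $M_0=(x,\sqrt{1-x^2})^\top(y,\sqrt{1-y^2})$. By the Perron–Frobenius theorem, the leading singular value is simple at every step, and
$$M_k=\ell_k(\sin\phi_k,\cos\phi_k)^\top(\sin\theta_k,\cos\theta_k),\qquad\ell_k>0,\quad\phi_k,\theta_k\in\,]0,\tfrac\pi2[.$$

**Lemma C.1.** *The angles $\phi_k,\theta_k$ are non-decreasing and tend to $\pi/2$, and $\ell_k,t_k$ have a common limit $\ell_\infty\le\frac12$. Moreover:*

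(i) *$\ell_\infty\ge\exp(-C/\min(x,y))$, and $\ell_k\ge\lambda\ell_\infty$ for all $k$.*

(ii) *If $x,y\to0$ with $x/y$ and $y/x$ bounded, then $\sup_kt_k\to0$ and*
$$\log\frac1{\ell_\infty}\sim\frac{\pi\lambda\log(1/\lambda)}{2\eta\operatorname{AGM}(x,y)}.$$

*Proof.* Put $\beta=\eta/\lambda$ and
$$h_k=\beta t_k/\ell_k,\qquad p_k=\sin\phi_k\sin\theta_k,\qquad z_k=\tan\min(\phi_k,\theta_k),\qquad q_k=\ell_k+t_k.$$
We drop the index $k$ and mark the index $k+1$ by a prime.

**One step.** The leading singular value $\omega=\ell'/(\lambda\ell)$ of $M/\ell+hE$ satisfies
$$1+hp\le\omega\le1+hp',\qquad h'=(h+\beta^2p)/\omega. \tag{16}$$
The two bounds follow by testing with the old and the new singular vectors. The singular vector equation reads
$$\omega(\sin\phi',\cos\phi')=\cos(\theta'-\theta)(\sin\phi,\cos\phi)+(h\sin\theta',0).$$
It gives
$$\tan\phi'=\tan\phi+\frac{h\sin\theta'}{\cos\phi\,\cos(\theta'-\theta)},\qquad\sin\phi'\le\sin\phi+h, \tag{17}$$
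and the same holds with $\phi$ and $\theta$ exchanged. Hence the angles are non-decreasing, and $z'\ge(1+h)z$. By (15) and (16),
$$(\lambda+\eta p)\,q\le q'\le(\lambda+\eta p')\,q. \tag{18}$$

**Escape.** We claim that
$$z_j\ge w\ \text{ with }w\in\,]0,1]\quad\Longrightarrow\quad\sum_{k\ge j}(1-p_k)\le C/w. \tag{19}$$
For $k\ge j$, both sines are at least $w/\sqrt2$. Put $h_*=w\min(\frac12,\frac\beta3)$. If $h\le h_*$, then (17) gives $p'\le4p$, and (16) gives
$$h'-h\ge\frac{p(\beta^2-4h^2)}{1+4hp}\ge\frac{\beta^2w^2}{18}.$$
If $h>h_*$, then $h'\ge h/(1+h)\ge h_*/2$. Therefore $h_k\ge h_*/2$ for all $k\ge j+C/w$. From then on, $z_k$ grows by a factor of at least $1+cw$ per step, so it reaches $2w$ within $C/w$ further steps.

Repeating the argument with $2w,4w,\dots$ gives $z_k\ge1$ within $C/w$ steps in total. One more application, with $w=1$, shows that after $C$ further steps $z_k$ grows geometrically. Since $1-p_k\le z_k^{-2}$, this proves (19).

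By (18) and (19), $q_k$ decreases from $q_0=1$ to some $q_\infty>0$, and
$$0\le\log(q_j/q_\infty)\le C/\min(z_j,1). \tag{20}$$
As $p_k\to1$, we have $\ell'-t'=(\lambda-\eta)(\ell-t)+o(1)$, with $|\lambda-\eta|<1$. So $\ell_k$ and $t_k$ both tend to $\ell_\infty=q_\infty/2$. The first bound in (i) follows from (20) with $j=0$.

By (16), $h'\le h+\beta^2$ always, and $h'\le h$ when $h\ge\beta$. Hence $h_k\le\beta+\beta^2$, that is, $t_k\le\ell_k/\lambda$. It follows that $\ell_k\ge\lambda q_k/2\ge\lambda\ell_\infty$.

**Asymptotics.** Passing to subsequences, we may assume that $y/x\to\zeta\in\,]0,\infty[$. As long as $\phi,\theta,h=O(x)$, equations (16) and (17) give
$$\phi'=\phi+h\theta+O(x^3),\qquad\theta'=\theta+h\phi+O(x^3),\qquad h'=h+\beta^2\phi\theta+O(x^3).$$
In the variables $\xi=(\phi,\theta,h/\beta)/x$, this is Euler's method, with step $\beta x$ and local error $O(x^2)$, for
$$\dot\xi_1=\xi_2\xi_3,\qquad\dot\xi_2=\xi_1\xi_3,\qquad\dot\xi_3=\xi_1\xi_2,\qquad\xi(0)=(1,\zeta,0).$$
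The quantities $\xi_1^2-\xi_3^2$ and $\xi_2^2-\xi_3^2$ are conserved. So the solution blows up at time
$$T=\int_0^\infty\frac{ds}{\sqrt{(1+s^2)(\zeta^2+s^2)}}=\frac\pi{2\operatorname{AGM}(1,\zeta)},$$
where the last equality is Gauss's formula (Borwein and Borwein, 1987, Chapter 1).

Fix $T'\in\,]0,T[$ and let $j=\lfloor T'/(\beta x)\rfloor$. Euler's method converges uniformly on $[0,T']$. Hence $p_k=O(x^2)$ and $t_k=O(x)$ for $k\le j$, and $z_j\ge x\xi_3(T')$ for small $x$. By (18),
$$\log(1/q_j)=j\log(1/\lambda)+O(x).$$
Since $t_k\le q_j$ for $k\ge j$, we obtain $\sup_kt_k\to0$. By (20),
$$\limsup_{x\to0}\Big|x\log\frac1{\ell_\infty}-\frac{T'}\beta\log\frac1\lambda\Big|\le\frac C{\xi_3(T')}.$$
Letting $T'\to T$ and using the homogeneity of $\operatorname{AGM}$ proves (ii). ∎

*Proof of Theorem 3.1.* Let the columns of $\mathcal U$ be the normalizations of $u_I$ and $u-u_I$, and define $\mathcal V$ likewise from $v$. We show by induction that
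$$L_k=\mathcal UM_k\mathcal V^\top,\qquad S_k=-t_k\,\mathcal UE\mathcal V^\top.$$
The update of $L_k$ is (15).

The entries of $\lambda S_k-\eta L_k$ have modulus $|u_iv_j|$ times a positive factor, which depends only on whether $i\in I$ and whether $j\in J$. Since $\phi_k\ge\phi_0$, $\theta_k\ge\theta_0$ and $t_k\ge0$, this factor does not decrease when $i$ moves into $I$ or $j$ moves into $J$. So the $\alpha n$ largest entries of each row are indexed by $J$, and the $\alpha m$ largest entries of each column by $I$.

Thus $\mathcal T_\alpha$ keeps exactly $I\times J$, which completes the induction. The theorem follows from Lemma C.1 and $x,y\ge\sqrt\alpha$. ∎

*Proof of Theorem 3.2.* Run (15) with $x=y=\sqrt{\alpha\mu r}$. If $c$ is small, Lemma C.1(ii) gives $t_k<\frac14$ for all $k$.

Let $d\ge2r$ be a power of two, and let $m=n=(4N+1)d$. Divide the indices into $4N+1$ blocks of size $d=\alpha n$. Let $S^\star$ equal $10$ on the diagonal blocks and $0$ elsewhere. Call the first block $I_0$, and split the others into four groups $I_1,\dots,I_4$ of $N$ blocks each. Let $\chi_i$ be the normalized indicator vector of $I_i$, and put $\mathcal U=[\chi_0,\chi_1]$ and $\mathcal V=[\chi_0,\chi_2]$.

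Using a Hadamard matrix of order $d$, choose orthonormal vectors $u_1,\dots,u_{2r}$ supported on $I_3$, and orthonormal vectors $v_1,\dots,v_{2r}$ supported on $I_4$, with all non-zero entries equal to $\pm(Nd)^{-1/2}$. Pick $s\in[\frac12,1]$ such that $\eta s$ is not a power of $\lambda$, and set
$$L^\star=s\sum_{i<r}u_iv_i^\top+\varepsilon u_rv_r^\top,\qquad L_0=2\,\mathcal UM_0\mathcal V^\top+\sum_{i<r}u_{r+i}v_{r+i}^\top.$$
Here $\varepsilon=0$ in the first instance and $\varepsilon=\lambda\ell_\infty$ in the second. We have $x^2/d=\mu r/n$ and $1/(Nd)\le5/n$, and the singular vectors of $L_0$ are orthogonal to those of $L^\star$. So (A.1)–(A.2) hold with $\sigma=1$, and Lemma A.1 gives $S_0=S^\star$.

We claim that, for some $g_k,g_k'\in[0,1]$,
$$S_k=S^\star-2t_k\chi_0\chi_0^\top,\qquad L_k=2\,\mathcal UM_k\mathcal V^\top+g_k\sum_{i<r}u_iv_i^\top+g_k'\sum_{i<r}u_{r+i}v_{r+i}^\top.$$
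More precisely, $(g_k,g_k')=(0,\lambda^k)$ while $\lambda^k>\eta s$. Afterwards, $g_k=\lambda g_{k-1}+\eta s$ and $g'_k=0$.

Assume this at step $k$. The argument of $\mathcal P_\alpha$ in (4) is within $3$ of $S^\star$ in every entry. By Lemma A.1 the diagonal blocks are kept, and they exhaust the sparsity budget. On these blocks, $L^\star$ vanishes and $L_k$ equals $2(M_k)_{11}\chi_0\chi_0^\top$. This gives the formula for $S_{k+1}$.

The argument of $\mathbf H_r$ is an orthogonal direct sum. Apart from zeros, its singular values are:

- $2\ell_{k+1}\ge2\lambda^{k+1}$, and a smaller one that is at most $2\eta t_k<\eta s$;
- $\lambda g_k+\eta s$ and $\lambda g_k'\le\lambda^{k+1}$, which are distinct and each have multiplicity $r-1$;
- $\eta\varepsilon$, which is less than both $\eta s$ and $2\ell_{k+1}$ by Lemma C.1.

So $\mathbf H_r$ keeps $2\ell_{k+1}$ and the larger of the two groups of multiplicity $r-1$. This proves the claim.

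Consequently, $\|L_k-L^\star\|\ge2\ell_k\ge\exp(-C/x)$ for all $k$. In the first instance, $g_k\to s$ and $M_k-t_kE\to0$, so $L_k+S_k\to A$. In the second, $\kappa=s/\varepsilon\le\exp(C/x)$. ∎

## D Table of recovery guarantees

| Method | Rank supplied | Start | Tolerated $\alpha$, up to constants | Conclusion |
|---|---|---|---|---|
| Convex PCP (Hsu et al., 2011) | none | – | $1/(\mu r)$ | exact |
| AltProj (Netrapalli et al., 2014) | raised in stages | thresholding | $1/(\mu r)$ | exact |
| Gradient descent (Yi et al., 2016) | exact | spectral | $1/\max(\mu r^{3/2}\kappa^{3/2},\mu r\kappa^2)$ | exact |
| Scaled gradient descent (Tong et al., 2021) | exact | spectral | $1/(\mu r^{3/2}\kappa)$ | exact |
| Algorithm 1 | exact | random | $1/(\mu r^{3/2}\log^22\kappa)$ | exact |
| Algorithm 1 | upper bound | random | $1/(\mu r^{3/2}\log^2(2/\epsilon))$ | relative error $\epsilon$ |

Table 1: Guarantees under row- and column-sparse corruption. The last two rows assume $\min(m,n)\gtrsim r^2$.
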